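\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Antisymmetric preconditioning for nonlinear saddle point problems and monotone inclusions: non-ergodic rates independent of the coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
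\maketitle

\begin{abstract}
For bilinear saddle point problems, antisymmetric preconditioners give non-ergodic rates that do not involve the size of the coupling. We show that bilinearity is not needed. Let $F$ be a monotone operator whose symmetric part is bounded by $\ell$, and whose antisymmetric part may be nonlinear and arbitrarily large. From one batch of $\mathcal O(m)$ evaluations of $F$ we build a fixed antisymmetric preconditioner. With it, the last iterate of an anchored method has residual $\mathcal O(\ell R\log(mN)/N)$ after $N$ steps, with high probability. Here $R$ bounds the distance to a solution and $m$ is the dimension, or only that of the smaller player in a saddle point problem. In high dimension this rate is optimal up to an absolute constant, even among randomized methods that evaluate all derivatives at exponentially many points per step. The size of the batch is also optimal among gradient-based methods. Deterministic methods that use the Hessian at the iterates, such as competitive gradient descent, admit no dimension-free bound in terms of $\ell$ and $R$.\\

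\textbf{Keywords:} Saddle point problem $\cdot$ Monotone inclusion $\cdot$ Preconditioning $\cdot$ Oracle complexity
\end{abstract}

\section*{Introduction}

Let $\X$ be a real Hilbert space, $\Y=\R^m$ and $\Z=\X\times\Y$. Given proper closed convex functions $f$ and $g$, and a convex-concave function $H$ of class $C^1$, we study
\begin{equation}\label{eq:saddle}
\min_{x\in\X}\max_{y\in\Y}\ \lag(x,y):=f(x)+H(x,y)-g(y).
\end{equation}
Write $z=(x,y)$, $\phi(z)=f(x)+g(y)$ and $F=(\nabla_xH,-\nabla_yH)$. The saddle points of $\lag$ are the solutions of
\begin{equation}\label{eq:inclusion}
0\in F(z)+\partial\phi(z).
\end{equation}
With a general monotone $F$, this inclusion also describes variational inequalities and equilibria of monotone games. The usual convergence rates depend on two things: the curvature of $H$ in each variable, and the strength of the coupling between the variables. We ask whether preconditioning can remove the second.

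{\bf Antisymmetric preconditioners.} The answer is positive when $H$ is the sum of $\inner{Ax}{y}$ and two smooth functions of one variable each. Building on the dynamics of Apidopoulos, Molinari, Peypouquet and Villa \cite{AMPV}, Guo, Maul\'en and Peypouquet \cite{GMP} studied iterations that can be written as
\begin{equation}\label{eq:GMP}
(\alpha_kI+\beta_kS)(z_{k+1}-z_k)+F(z_k)+\partial\phi(z_{k+1})\ni\varepsilon_{k+1},
\qquad S=\begin{pmatrix}0&A^*\\-A&0\end{pmatrix},
\end{equation}
where $\varepsilon_{k+1}$ is a computational error. With $\alpha_k$ constant and $\beta_k$ growing linearly, the primal-dual gap at the last iterate is $\mathcal O(1/k)$. Neither the parameters nor the rate involve $\|A\|$. The proof relies on the coupling being exactly bilinear.

{\bf Nonlinear couplings.} For a general $H$ there is no operator $A$ at hand. Competitive gradient descent, due to Sch\"afer and Anandkumar \cite{SA}, uses the preconditioner in \eqref{eq:GMP} with the mixed Hessian at the current iterate in place of $A$. It was designed so that strong interactions would not force small steps. Its convergence theorems, however, assume a Lipschitz Hessian and are either local or subject to a condition on the initial gradient. The rate for its optimistic variant \cite{VA} depends on joint Lipschitz constants.

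Methods with global guarantees pay for the coupling. Extragradient-type methods \cite{Nem04,YR,LK,COZ} have rates proportional to the full Lipschitz constant of $F$. In the strongly convex-concave case, the dimension-free gradient complexity was recently determined in \cite{Pod}, and it is at least linear in the cross-Lipschitz constant. Newton-type methods \cite{MS} need a Lipschitz Jacobian. Cutting-plane methods need a number of successive steps that is at least proportional to the dimension.

{\bf Our contribution.} We assume only that the \emph{symmetric} part of $F$ is bounded by a constant $\ell$. For \eqref{eq:saddle}, this means that $H$ is $\ell$-smooth in each variable separately. We prove that one antisymmetric operator, computed once by linear regression from $\mathcal O(m)$ values of $F$, serves as a preconditioner for the entire run. It gives a non-ergodic rate in which the size of $F$ and of its antisymmetric part do not appear, not even through a logarithm (Theorem \ref{T:upper}). We then prove matching lower bounds (Theorem \ref{T:lower}). In particular, the optimal rate depends on the dimension, through a factor $\log m$ that has no counterpart in the bilinear case.

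The upper bound rests on a rigidity property related to Korn's inequality: $F$ cannot stray far from a single antisymmetric linear map. The doubling argument that we use goes back to Zygmund \cite{Zyg}; see Reimann \cite{Rei} for vector fields with bounded strain. The closest result is due to Kalton \cite{Kal}. It states that an $\epsilon$-almost isometric map of the unit ball of $\R^m$ is uniformly within $\mathcal O(\epsilon(1+\log m))$ of an affine isometry, and this is sharp (see also \cite{Mat}). We need an estimate on increments instead, and an approximating map that can be computed from few samples. The iteration and its energy function are those of the composite fast extragradient method \cite{LK,COZ}, applied to a new splitting. The lower bounds combine a bilinear chain, as in \cite{OX}, with the random rotation technique of \cite{Nem94,WS,CDHS}.

Section \ref{s:main} describes the algorithm and states the two theorems, which are proved in Sections \ref{s:upper} and \ref{s:lower}. Section \ref{s:special} covers the strongly monotone case and the cost of an iteration.

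\section{Algorithm and main results}\label{s:main}

We identify $\X$ and $\Y$ with subspaces of $\Z$, and we allow $\X=\{0\}$. In \eqref{eq:inclusion}, $\phi$ is any proper closed convex function on $\Z$.

\begin{assumption}\label{A}
The map $F=(F_1,F_2):\Z\to\X\times\Y$ is continuous, and there is $\ell>0$ such that
\begin{equation}\label{eq:H}
0\le\inner{F(z)-F(z')}{z-z'}\le\ell\|z-z'\|^2\qquad\text{for all }z,z'\in\Z.
\end{equation}
Moreover, $F_1(\cdot,y)$ is $\ell$-Lipschitz for each $y\in\Y$.
\end{assumption}

\begin{example}
Suppose that $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$ are $\ell$-Lipschitz for all $x,y$. We then say that $H$ is \emph{separately $\ell$-smooth}. Convexity, concavity and the descent lemma give
\[
0\le H(x',y)-H(x,y')-\inner{F(z)}{z'-z}\le\tfrac\ell2\|z-z'\|^2 .
\]
Exchanging $z$ and $z'$ and adding, we obtain \eqref{eq:H}, so Assumption \ref{A} holds. The operator $F$ need not be locally Lipschitz, as $H(x,y)=xy\log(x^2+y^2)+\frac32(x^2-y^2)$ shows.
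\end{example}

\begin{example}
If $\X=\{0\}$ and $F$ is of class $C^1$ on $\R^m$, Assumption \ref{A} reads $0\preceq\frac12(DF+DF^*)\preceq\ell I$. This covers games with any number of players and pairwise zero-sum interactions of class $C^2$, provided each loss is convex and $\ell$-smooth in the player's own variable.
\end{example}

Throughout, we fix $z_0\in\Z$ and $R>0$ such that \eqref{eq:inclusion} has a solution $z^*$ with $\|z^*-z_0\|\le R$.

\subsection{The preconditioner}

To a linear map $J=(J_1,J_2):\Y\to\X\times\Y$ we associate the antisymmetric operator
\[
\mathsf S(J):=\begin{pmatrix}0&J_1\\-J_1^*&\frac12(J_2-J_2^*)\end{pmatrix}
\]
on $\Z$. It depends linearly on $J$, and $\|\mathsf S(J)\|\le2\|J\|$.

Choose an integer $p\ge m$, which controls the probability of failure, and set $n=9p$ and $\rho=R/\sqrt p$. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_n\in\Y$. Let $G$ and $W$ be the linear maps on $\R^n$ whose $i$-th columns are, respectively,
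\[
\gamma_i\qquad\text{and}\qquad\frac{F(z_0+\rho\gamma_i)-F(z_0-\rho\gamma_i)}{2\rho}.
\]
The preconditioner is obtained from the least squares fit:
\begin{equation}\label{eq:precond}
\hat J:=WG^*(GG^*)^{-1},\qquad\hat S:=\mathsf S(\hat J).
\end{equation}
It requires $18p$ evaluations of $F$, which can all be made at the same time.

\subsection{Primal-dual iterations}

Given a number $N\ge1$ of iterations, set
\[
\Lambda:=200\,\ell\,\big(12+\log_2(pN)\big),\qquad\alpha:=2\Lambda,\qquad r_0:=0.
\]
For $k=0,\dots,N-1$, compute
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
&\bar z_k=\tfrac1{k+1}z_0+\tfrac k{k+1}z_k,\qquad w_k=\bar z_k-\tfrac{k}{(k+1)\alpha}\,r_k,\\
&\alpha(z_{k+1}-\bar z_k)+\hat S(z_{k+1}-w_k)+F(w_k)+\xi_{k+1}=\varepsilon_{k+1},\qquad\xi_{k+1}\in\partial\phi(z_{k+1}),\\
&r_{k+1}=F(z_{k+1})+\xi_{k+1}.
\end{aligned}\right.
\end{equation}
The second line is an implicit step of the same kind as \eqref{eq:GMP}, with error $\varepsilon_{k+1}$. It is well defined because $\hat S+\partial\phi$ is maximally monotone. It involves no further evaluation of $F$, and it is a linear system when $\phi=0$.

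\subsection{Non-ergodic convergence rate}

\begin{theorem}\label{T:upper}
Let Assumption \ref{A} hold. On an event of probability at least $1-3e^{-p/2}$, which depends neither on $N$ nor on $\phi$, the following is true. If $\|\varepsilon_k\|\le\Lambda R/(2N^{3/2})$ for all $k$, the iterates of \eqref{eq:alg} satisfy $\|z_k-z_0\|\le4R$ and
\begin{equation}\label{eq:rate}
\operatorname{dist}\big(0,F(z_k)+\partial\phi(z_k)\big)\le\|r_k\|\le\frac{5\Lambda R}{k},\qquad k=1,\dots,N.
\end{equation}
For problem \eqref{eq:saddle}, we also have
\[
\lag(x_k,y)-\lag(x,y_k)\le\frac{25\Lambda R^2}{k}
\]
for every $(x,y)\in\operatorname{dom}\phi$ within distance $R$ of $z_0$, and in particular for $(x,y)=z^*$.
\end{theorem}

We have not tried to optimize the numerical constants.

\subsection{Optimality}

Now let $\X=\Y=\R^m$, $\phi=0$ and $z_0=0$. Denote by $\mathcal H(\ell,R)$ the class of $C^\infty$ convex-concave functions that are separately $\ell$-smooth and have a saddle point of norm at most $R$.

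A \emph{$(T,Q)$-method} works in $T$ rounds. In each round it chooses $Q$ points anywhere in $\Z$, and it receives the value and all the derivatives of $H$ at these points. It then returns a point $\hat z$. All its choices are measurable functions of the previous answers and of a random seed.

\begin{theorem}\label{T:lower}
There are absolute constants $c,m_0>0$ such that the following hold for all $\ell,R,M>0$ and every $(T,Q)$-method.
\begin{itemize}
\item[i)] If $m\ge m_0$, $T\le m^{1/4}$ and $Q\le\exp(m^{1/10})$, there is $H\in\mathcal H(\ell,R)$ such that, with probability at least $1/2$,
\[
\|\nabla H(\hat z)\|\ge c\,\ell R\,\min\Big\{1,\frac{\log m}{T}\Big\}.
\]
\item[ii)] If the method is deterministic and $(Q+1)T<m$, there is $H\in\mathcal H(\ell,R)$ such that $\|\nabla H(\hat z)\|\ge M$.
\item[iii)] If the method uses only gradients and $QT\le m/2-1$, there is $H\in\mathcal H(\ell,R)$ such that $\|\nabla H(\hat z)\|\ge M$ with probability at least $1/2$.
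\end{itemize}
\end{theorem}

With $p=m$, our algorithm is a $(2N+1,18m)$-method. Hence, for large $m$, $\log m\le T\le m^{1/4}$ and $18m\le Q\le\exp(m^{1/10})$, the smallest residual that a $(T,Q)$-method can guarantee on $\mathcal H(\ell,R)$ with probability $2/3$ is
\[
\Theta\Big(\frac{\ell R\log m}{T}\Big).
\]
Thus a single parallel round is enough. Updating the preconditioner in every round, or using higher derivatives, gains at most a constant factor. Part ii) applies with $Q=1$ to competitive gradient descent and to regularized Newton methods, under any deterministic step size rule. Part iii) shows that the $\mathcal O(m)$ evaluations in \eqref{eq:precond} cannot be avoided by a method that uses only gradients.

\section{Proof of Theorem \ref{T:upper}}\label{s:upper}

Set $D=10R$, and let $\mathbb B$ be the closed ball of center $z_0$ and radius $D$. We first find an antisymmetric operator that approximates the increments of $F$ on $\mathbb B$. We then show that $\hat S$ is close to it, and finally we analyze the iterations.

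\subsection{A rigidity estimate}

\begin{lemma}\label{L:mean}
If $Z$ is a random vector in $\Z$ with finitely many values and mean $z$, then
\[
\|\E F(Z)-F(z)\|\le2\ell\,\big(\E\|Z-z\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
After translations, we may assume that $z=0$ and $F(0)=0$. For any $w\in\Z$, \eqref{eq:H} gives
\begin{align*}
0\le\E\inner{F(w)-F(Z)}{w-Z}&=\inner{F(w)}{w}-\inner{\E F(Z)}{w}+\E\inner{F(Z)}{Z}\\
&\le\ell\|w\|^2-\inner{\E F(Z)}{w}+\ell\,\E\|Z\|^2 .
\end{align*}
It suffices to take $w=\E F(Z)/(2\ell)$.
\end{proof}

For a unit vector $u\in\Z$, a point $a\in\Z$ and $r>0$, write
\[
q_u(a,r):=\frac{F(a+ru)-F(a)}{r}\qquad\text{and}\qquad q(u):=q_u(z_0,2D).
\]

\begin{lemma}\label{L:secant}
If $a\in\mathbb B$ and $0<r\le2D$, then $\|q_u(a,r)-q(u)\|\le2\ell\big(4+\log_2(2D/r)\big)$.
\end{lemma}

\begin{proof}
Lemma \ref{L:mean}, with $Z$ uniform on $\{a,a+2ru\}$, gives
\[
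\|q_u(a,2r)-q_u(a,r)\|\le2\ell .
\]
After $\lfloor\log_2(2D/r)\rfloor$ doublings, the length lies in $(D,2D]$. It therefore suffices to prove that $\|q_u(a,r)-q(u)\|\le8\ell$ when $D<r\le2D$.

Set $r'=2D$ and $\theta=r'/(r+r')$. Let $Z_1$ take the values $a+ru$ and $z_0$, and let $Z_2$ take the values $a$ and $z_0+r'u$, in both cases with probabilities $\theta$ and $1-\theta$. Since $\theta r=(1-\theta)r'$, they have the same mean, and
\[
\E F(Z_1)-\E F(Z_2)=\frac{rr'}{r+r'}\big(q_u(a,r)-q(u)\big).
\]
Applying Lemma \ref{L:mean} to each of them, with $\sqrt{\theta(1-\theta)}=\sqrt{rr'}/(r+r')$, we get
\[
\|q_u(a,r)-q(u)\|\le2\ell\,\frac{\|a+ru-z_0\|+\|z_0+r'u-a\|}{\sqrt{rr'}}\le2\ell\,\frac{4D+r}{\sqrt{2Dr}}\le8\ell.\qedhere
\]
\end{proof}

The map $u\mapsto q(u)$ is not linear. We replace it by an average, and this is where the dimension enters. Let $\theta$ be uniform on the unit sphere of $\Y$, and define
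\[
Jv:=\frac mD\,\E\big[\inner{\theta}{v}F(z_0+D\theta)\big]\quad(v\in\Y),\qquad S:=\mathsf S(J).
\]

\begin{proposition}\label{P:rigid}
For all $s\in(0,D]$ and $z,z'\in\mathbb B$,
\[
\|F(z)-F(z')-S(z-z')\|\le\lambda(s)\max\{\|z-z'\|,s\},\qquad\lambda(s):=2\ell\Big(21+\log_2\frac{mD^2}{s^2}\Big).
\]
\end{proposition}

\begin{proof}
Let $v\in\Y$ be a unit vector and $t=\inner{\theta}{v}$. The reflected vector $\theta'=\theta-2tv$ has the same law as $\theta$. Hence
\begin{equation}\label{eq:average}
Jv=\frac m{2D}\,\E\big[t\big(F(z_0+D\theta)-F(z_0+D\theta')\big)\big]=\E\big[mt^2\,q_v(a,2D|t|)\big],
\end{equation}
where $a=z_0+D\theta'$ if $t>0$, and $a=z_0+D\theta$ if $t<0$. Since $\E[mt^2]=1$, Jensen's inequality gives
\[
\E\big[mt^2\log_2(1/|t|)\big]\le\log_2\E[m|t|]\le\tfrac12\log_2m .
\]
By Lemma \ref{L:secant}, it follows that
\begin{equation}\label{eq:Jq}
\|Jv-q(v)\|\le\ell(8+\log_2m).
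\end{equation}
From \eqref{eq:H} and \eqref{eq:average} we also have $0\le\inner{Jv}{v}\le\ell$. The symmetric part of $J_2$ therefore has norm at most $\ell$, and $\|Sv-Jv\|\le\ell$.

Now let $u\in\X$ be a unit vector, so that $Su=(0,-J_1^*u)$. The $\X$-component of $q(u)$ has norm at most $\ell$, by the last part of Assumption \ref{A}. For a unit vector $v\in\Y$, \eqref{eq:H} shows that $\inner{q(u)}{u}$ and $\inner{q(v)}{v}$ lie in $[0,\ell]$, and that $\inner{q(u)-q(v)}{u-v}$ lies in $[0,2\ell]$. Thus $|\inner{q(u)}{v}+\inner{q(v)}{u}|\le2\ell$, and \eqref{eq:Jq} yields
\[
|\inner{q(u)-Su}{v}|=|\inner{q(u)}{v}+\inner{Jv}{u}|\le\ell(10+\log_2m).
\]
We have shown that $\|q(u)-Su\|\le\ell(11+\log_2m)$ for every unit vector $u\in\X\cup\Y$. For such $u$, for $a\in\mathbb B$ and $0<r\le2D$, Lemma \ref{L:secant} then gives
\[
\|F(a+ru)-F(a)-rSu\|\le\omega(r):=\ell r\Big(21+\log_2\frac{mD^2}{r^2}\Big).
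\]
The function $\omega$ is increasing on $(0,2D]$. Given distinct points $z=(x,y)$ and $z'=(x',y')$ in $\mathbb B$, we apply this estimate from $z$ to $(x,y')$ and from $z'$ to $(x,y')$. We obtain
\[
\|F(z)-F(z')-S(z-z')\|\le2\omega(\|z-z'\|).
\]
Finally, $2\omega(r)\le\lambda(s)r$ for $r\ge s$, and $2\omega(r)\le2\omega(s)=\lambda(s)s$ for $r\le s$.
\end{proof}

\subsection{Accuracy of the preconditioner}

We use three standard facts.
\begin{itemize}
\item A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun's theorem).
\item A $\lambda$-Lipschitz real function of a standard Gaussian vector exceeds its mean by more than $\lambda t$ with probability at most $e^{-t^2/2}$.
\item The $m$ singular values of an $m\times n$ standard Gaussian matrix, $m\le n$, lie between $\sqrt n-\sqrt m-t$ and $\sqrt n+\sqrt m+t$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
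\end{itemize}

\begin{proposition}\label{P:sample}
With probability at least $1-3e^{-p/2}$, we have $\|\hat S-S\|\le40\lambda(\rho)$.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda(\rho)$, and set $\Phi(y)=F(z_0+y)-Sy$ for $y\in\Y$. By Proposition \ref{P:rigid}, $\Phi$ is $\lambda$-Lipschitz on a maximal $\rho$-separated subset of $\{y\in\Y:\|y\|\le5R\}$. Let $\tilde\Phi:\Y\to\Z$ be a $\lambda$-Lipschitz extension of this restriction. Comparing with a nearest point of the subset, we find that $\|\Phi(y)-\tilde\Phi(y)\|\le2\lambda\rho$ whenever $\|y\|\le5R$. Define
\[
\Psi(\gamma)=\frac{\Phi(\rho\gamma)-\Phi(-\rho\gamma)}{2\rho},\qquad\tilde\Psi(\gamma)=\frac{\tilde\Phi(\rho\gamma)-\tilde\Phi(-\rho\gamma)}{2\rho},
\]
and let $E$ and $\tilde E$ have columns $\Psi(\gamma_i)$ and $\tilde\Psi(\gamma_i)$. Then $W=SG+E$, so
\[
\hat J-S|_\Y=EG^*(GG^*)^{-1}.
\]

With probability at least $1-2e^{-p/2}$, the singular values of $G$ lie in $[\sqrt p,5\sqrt p]$. In that case $\|G^*(GG^*)^{-1}\|\le1/\sqrt p$ and $\rho\|\gamma_i\|\le5R$ for all $i$. Each column of $E-\tilde E$ then has norm at most $2\lambda$, whence $\|E-\tilde E\|\le2\lambda\sqrt n=6\lambda\sqrt p$.

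The map $\tilde\Psi$ is odd and $\lambda$-Lipschitz. Fix a unit vector $b\in\R^n$. The quantity $\|\tilde Eb\|=\|\sum_ib_i\tilde\Psi(\gamma_i)\|$ is a $\lambda$-Lipschitz function of $(\gamma_1,\dots,\gamma_n)$. The summands are independent and centered, so $\E\|\tilde Eb\|^2\le\lambda^2m$. Therefore $\|\tilde Eb\|\le7\lambda\sqrt p$, except with probability $e^{-18p}$. The unit sphere of $\R^n$ has a $\frac12$-net with at most $5^n\le e^{15p}$ points. A union bound gives $\|\tilde E\|\le14\lambda\sqrt p$, except with probability $e^{-3p}$.

On the intersection of the two events, $\|\hat J-S|_\Y\|\le20\lambda$. Since $\mathsf S(S|_\Y)=S$, the result follows.
\end{proof}

\subsection{The energy estimate}

We work on the event of Proposition \ref{P:sample}. Set $B=F-\hat S$ and $s=R/(2N^{3/2})$. Since
\begin{align*}
\lambda(s)+40\lambda(\rho)&\le2\ell(30+\log_2p+3\log_2N)+80\ell(28+2\log_2p)\le\Lambda,
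\end{align*}
Propositions \ref{P:rigid} and \ref{P:sample} give
\begin{equation}\label{eq:approxLip}
\|B(z)-B(z')\|\le\Lambda\big(\|z-z'\|+s\big)\qquad\text{for all }z,z'\in\mathbb B.
\end{equation}
Also, $\|\varepsilon_k\|\le\Lambda s$ by hypothesis. Define
\[
a_k=\frac k\alpha\,r_k,\qquad b_k=(k+1)(\bar z_k-z_{k+1}),\qquad E_k=\tfrac12\|a_k\|^2+\inner{a_k}{z_k-z_0}.
\]
From \eqref{eq:alg} we read
\begin{align}
(k+1)(z_{k+1}-z_0)&=k(z_k-z_0)-b_k,\label{eq:id1}\\
(k+1)(z_{k+1}-w_k)&=a_k-b_k,\label{eq:id2}\\
a_{k+1}-b_k&=\tfrac{k+1}{\alpha}\big(B(z_{k+1})-B(w_k)+\varepsilon_{k+1}\big).\label{eq:id3}
\end{align}

\begin{lemma}\label{L:energy}
If $w_k,z_{k+1}\in\mathbb B$, then $E_{k+1}-E_k\le(k+1)^2s^2-\frac14\|a_k-b_k\|^2$.
\end{lemma}

\begin{proof}
For $k\ge1$, the monotonicity of $F+\partial\phi$ gives $\inner{r_{k+1}-r_k}{z_{k+1}-z_k}\ge0$. Multiplying by $k(k+1)/\alpha$, we get
\[
0\le\inner{a_{k+1}}{k(z_{k+1}-z_k)}-\inner{a_k}{(k+1)(z_{k+1}-z_k)},
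\]
which also holds for $k=0$. By \eqref{eq:id1},
\[
k(z_{k+1}-z_k)=-(z_{k+1}-z_0)-b_k\quad\text{and}\quad(k+1)(z_{k+1}-z_k)=-(z_k-z_0)-b_k .
\]
It follows that
\[
E_{k+1}-E_k\le\tfrac12\|a_{k+1}\|^2-\tfrac12\|a_k\|^2-\inner{a_{k+1}-a_k}{b_k}=\tfrac12\|a_{k+1}-b_k\|^2-\tfrac12\|a_k-b_k\|^2 .
\]
On the other hand, \eqref{eq:approxLip}, \eqref{eq:id2} and \eqref{eq:id3} give $\|a_{k+1}-b_k\|\le\frac12\|a_k-b_k\|+(k+1)s$. Hence $\|a_{k+1}-b_k\|^2\le\frac12\|a_k-b_k\|^2+2(k+1)^2s^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Let $0\le k\le N$, and suppose that $w_j,z_{j+1}\in\mathbb B$ for all $j<k$. Since $E_0=0$, Lemma \ref{L:energy} gives
\[
E_i+\tfrac14\sum_{j<i}\|a_j-b_j\|^2\le N^3s^2=\tfrac14R^2\qquad\text{for all }i\le k.
\]
By monotonicity, $\inner{a_i}{z_i-z^*}\ge0$, so
\[
E_i\ge\tfrac12\|a_i\|^2-R\|a_i\|=\tfrac12(\|a_i\|-R)^2-\tfrac12R^2 .
\]
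Therefore $\|a_i\|\le\frac94R$ for $i\le k$, and $\|a_j-b_j\|\le\frac74R$ for $j<k$. In particular, $\|b_j\|\le4R$ for $j<k$. Summing \eqref{eq:id1}, we obtain $\|z_k-z_0\|\le4R$.

If $k<N$, we must check that $w_k,z_{k+1}\in\mathbb B$. The bounds just obtained show that $\bar z_k$ and $w_k=\bar z_k-a_k/(k+1)$ are within $4R$ of $z_0$. The resolvent $\mathcal J=\big(I+\alpha^{-1}(\hat S+\partial\phi)\big)^{-1}$ is nonexpansive, and
\[
z_{k+1}=\mathcal J\big(\bar z_k-\alpha^{-1}(B(w_k)-\varepsilon_{k+1})\big),\qquad z^*=\mathcal J\big(z^*-\alpha^{-1}B(z^*)\big).
\]
Using \eqref{eq:approxLip} at $w_k$ and $z^*$, we get $\|z_{k+1}-z^*\|\le5R+\frac52R+s\le8R$. Thus $z_{k+1}\in\mathbb B$.

By induction, the bounds hold for all $k\le N$, and $\|r_k\|=\alpha\|a_k\|/k\le5\Lambda R/k$. For problem \eqref{eq:saddle}, convexity and concavity give
\[
\lag(x_k,y)-\lag(x,y_k)\le\inner{r_k}{z_k-(x,y)}\le5R\|r_k\|.\qedhere
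\]
\end{proof}

\section{Proof of Theorem \ref{T:lower}}\label{s:lower}

Replacing $H$ by a multiple of $H(\cdot/R)$, we may take $R=1$ and let $\ell$ be any absolute constant. In this section, $C$ and $C_1$ denote absolute constants.

\subsection{A hidden bilinear coupling}

Fix a smooth even function $\zeta:\R\to[0,2]$ that vanishes unless $1<|s|<2$, with $\int_1^2\zeta=1$. Define $\psi$ and $\chi$ by
\[
\psi''(s)=-\operatorname{sign}(s)\zeta(s),\quad\psi(0)=0,\quad\psi'(0)=1,\qquad\chi''=\zeta,\quad\chi(0)=\chi'(0)=0 .
\]
Then $\psi(s)=s$ and $\chi(s)=0$ on $[-1,1]$. Moreover, $|\psi|\le2$, $|\psi'|\le1$ and $|\chi'|\le1$. The function
\[
\pi_0(s,t)=st-\psi(s)\psi(t)+2\chi(s)-2\chi(t)
\]
vanishes on $[-1,1]^2$ and satisfies
\[
0\le\partial_s^2\pi_0\le4\zeta(s),\qquad0\le-\partial_t^2\pi_0\le4\zeta(t),\qquad|\partial_s\pi_0-t|\le4,\qquad|\partial_t\pi_0-s|\le4 .
\]
Given an integer $K\ge1$, set
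\[
\sigma=\frac1{2\sqrt T},\qquad\delta=\frac{2^{-K}\sigma}{32T},\qquad\delta_j=2^j\delta,\qquad\pi(s,t)=\sum_{j=0}^{K-1}\delta_j^2\,\pi_0\Big(\frac s{\delta_j},\frac t{\delta_j}\Big).
\]
For each $s$, at most one of the numbers $\zeta(s/\delta_j)$ is nonzero. So the couplings of the $K$ terms add up, while their curvatures do not. Precisely, $\pi$ is convex-concave and separately $8$-smooth, it vanishes on $[-\delta,\delta]^2$, and
\[
|\partial_s\pi-Kt|\le\frac{\sigma}{8T},\qquad|\partial_t\pi-Ks|\le\frac{\sigma}{8T}.
\]
For $u,v\in\R^T$, let
\[
h(u,v)=-K\sigma v_1+\sum_{i=1}^T\pi(u_i,v_i)+\sum_{i=2}^T\pi(-u_{i-1},v_i).
\]
Given $m\times T$ matrices $U,V$ with orthonormal columns $U_i,V_i$, set $H(x,y)=h(U^*x,V^*y)$. We order the columns as
\[
d_1=(0,V_1),\quad d_2=(U_1,0),\quad d_3=(0,V_2),\quad\dots,\quad d_{2T}=(U_T,0),
\]
so that each $\pi$-term involves two consecutive directions. Let $H_t$ be obtained from $H$ by deleting the terms that involve some $d_j$ with $j>t$.

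\begin{lemma}\label{L:chain}
We have $H\in\mathcal H(16,1)$ and $\|\nabla H(z)\|\le CK(1+\|z\|)$ for all $z$. Moreover:
\begin{itemize}
\item[a)] If $|\inner{z}{d_j}|<\delta$ for all $j\ge t$, then $H=H_t$ in a neighborhood of $z$.
\item[b)] If $|\inner{z}{d_{2T}}|<\delta$, then $\|\nabla H(z)\|\ge K/(4T)$.
\end{itemize}
\end{lemma}

\begin{proof}
The Hessians of $h$ in $u$ and of $-h$ in $v$ are diagonal, with entries in $[0,16]$. With the conventions $u_0=\sigma$ and $v_{T+1}=0$,
\[
\partial_{v_i}h=K(u_i-u_{i-1})+e_i,\qquad\partial_{u_i}h=K(v_i-v_{i+1})+e_i',
\]
where $e_i$ and $e_i'$ are continuous functions of $(u,v)$ bounded by $\sigma/(4T)$. This gives the bound on $\nabla H$. The map
\[
(u,v)\longmapsto\Big(\sigma-\frac1K\sum_{j\le i}e_j,\ -\frac1K\sum_{j\ge i}e_j'\Big)_{i=1}^T
\]
sends the box $\{|u_i-\sigma|\le\sigma/4,\ |v_i|\le\sigma/4\text{ for all }i\}$ into itself. By Brouwer's theorem it has a fixed point. This point is critical for $h$, hence a saddle point, and its norm is at most $2\sigma\sqrt T=1$.

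Part a) holds because $\pi$ vanishes on $[-\delta,\delta]^2$. For b), if $|u_T|<\delta$, then
\[
\sqrt T\,\|\nabla h\|\ge\Big|\sum_i\partial_{v_i}h\Big|\ge K(\sigma-\delta)-\frac\sigma4\ge\frac{K\sigma}2.\qedhere
\]
\end{proof}

\subsection{Deterministic methods}

\begin{proof}[Proof of ii)]
Once the points of round $t$ are known, choose $d_t$, in its factor $\X$ or $\Y$, orthogonal to the previous directions and to all points queried so far. Answer that round with $H_t$. At the end, choose $d_{T+1},\dots,d_{2T}$ in the same way, and also orthogonal to $\hat z$. Each choice is subject to at most $QT+T<m$ linear constraints, so it is possible. By Lemma \ref{L:chain}, all the answers are those of $H$, and $\|\nabla H(\hat z)\|\ge K/(4T)$. Since $K$ is arbitrary, the claim follows.
\end{proof}

\subsection{Randomized methods}

We begin with methods whose queries are bounded.

\begin{lemma}\label{L:random}
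Let $T\le m/2$, and consider a $(T,Q')$-method whose queries and output satisfy $\|x\|,\|y\|\le\varrho$. If $U$ and $V$ are independent and uniformly distributed, then $\|\nabla H(\hat z)\|\ge K/(4T)$, except with probability
\[
4T(T+1)Q'\exp\Big(-\frac{m\delta^2}{4\varrho^2}\Big).
\]
\end{lemma}

\begin{proof}
Consider the run in which round $t$ is answered with $H_t$, and regard the output as a query of round $T+1$. In this run, a query $z$ of round $t$ is a function of the seed and of $d_1,\dots,d_{t-1}$. Conditionally on these, each $d_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of $\X$ or $\Y$ of dimension at least $m/2$. By concentration on the sphere, $|\inner{z}{d_j}|\ge\delta$ has probability at most $2\exp(-m\delta^2/(4\varrho^2))$. There are at most $2T(T+1)Q'$ such events. If none of them occurs, Lemma \ref{L:chain} a) shows, by induction on $t$, that this run coincides with the true one. Then Lemma \ref{L:chain} b) applies to the output.
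\end{proof}

To allow arbitrary queries, we switch the coupling off gradually at large distances.

\begin{proof}[Proof of i)]
Fix a smooth function $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $j=1,\dots,K$, set
\[
\varrho_j=2^{j+2}\qquad\text{and}\qquad\kappa_j(x)=\vartheta(\|x\|^2/\varrho_j^2)\,x .
\]
Then $\|\kappa_j(x)\|\le2\varrho_j$, $\|D\kappa_j\|\le C$ and $\|D^2\kappa_j\|\le C/\varrho_j$. Also, $D^2\kappa_j(x)=0$ unless $\varrho_j<\|x\|<2\varrho_j$. Define
\[
\bar H(x,y)=\frac1K\sum_{j=1}^KH\big(\kappa_j(x),\kappa_j(y)\big),
\]
which equals $H$ where $\|x\|,\|y\|\le8$. For a unit vector $u$,
\[
\nabla^2_{xx}\bar H[u,u]=\frac1K\sum_j\nabla^2_{xx}H[D\kappa_ju,D\kappa_ju]+\frac1K\sum_j\inner{\nabla_xH}{D^2\kappa_j[u,u]},
\]
where the derivatives of $H$ are taken at $(\kappa_j(x),\kappa_j(y))$. The first average lies in $[0,C]$. In the second, at most one term is nonzero, and for that term $\|\nabla_xH\|\le CK\varrho_j$ by Lemma \ref{L:chain}. So the second average is bounded in absolute value by a constant $C_1$, and it vanishes if $\|x\|\le8$. The same holds for $-\nabla^2_{yy}\bar H$, with $y$ in place of $x$.

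Let $\beta(x)=\beta_0(\|x\|)$, where $\beta_0$ is smooth, vanishes on $[0,2]$, satisfies $0\le\beta_0''\le1$, and has $\beta_0''=1$ on $[3,\infty)$. Then $0\preceq\nabla^2\beta\preceq I$. For $\|x\|\ge8$, we have $\nabla^2\beta\succeq\frac12I$ and $\|\nabla\beta\|\ge5$. Hence
\[
H'=\bar H+2C_1\big(\beta(x)-\beta(y)\big)\qquad\text{and}\qquad\tilde H=H'+\beta(x)-\beta(y)
\]
are convex-concave and separately $C$-smooth. Both equal $H$ where $\|x\|,\|y\|\le2$. The saddle point $z^*$ of Lemma \ref{L:chain} is thus a saddle point of both, and $\tilde H\in\mathcal H(C,1)$.

We run the given method on $\tilde H$. The derivatives of $\tilde H$ at $(x,y)$ are determined by those of $H$ at the $K$ points $(\kappa_j(x),\kappa_j(y))$. We thereby obtain a $(T,KQ)$-method for $H$ with $\varrho=2^{K+3}$, whose output we take to be $\check z=(\kappa_1(\hat x),\kappa_1(\hat y))$. Choose $K=\lfloor\frac1{32}\log_2m\rfloor$. Then
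\[
\frac{m\delta^2}{4\varrho^2}=\frac{m}{2^{4K+20}\,T^3}\ge2^{-20}m^{1/8}.
\]
Since $Q\le\exp(m^{1/10})$, the exceptional probability in Lemma \ref{L:random} is at most $1/2$ for $m\ge m_0$. By Fubini's theorem, we can fix $U$ and $V$ so that $\|\nabla H(\check z)\|\ge K/(4T)$ with probability at least $1/2$.

It remains to transfer this bound to $\varepsilon:=\|\nabla\tilde H(\hat z)\|$. Write
\[
\nu=\max\{\|\hat x\|,\|\hat y\|\}\qquad\text{and}\qquad b=\max\{\|\nabla\beta(\hat x)\|,\|\nabla\beta(\hat y)\|\}.
\]
We claim that $b\le4\varepsilon$. If $\nu\le2$, then $b=0$. If $\nu>2$, the monotonicity of the saddle operator of $H'$ gives
\[
\varepsilon\|\hat z-z^*\|\ge\inner{\nabla\beta(\hat x)}{\hat x-x^*}+\inner{\nabla\beta(\hat y)}{\hat y-y^*}\ge b(\nu-1),
\]
while $\|\hat z-z^*\|\le\sqrt2\,\nu+1\le4(\nu-1)$. This proves the claim.

If $\nu\ge8$, the claim gives $\varepsilon\ge5/4$. If $\nu<8$, then $\check z=\hat z$ and $\bar H=H$ near $\hat z$, so
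\[
\|\nabla H(\check z)\|\le\varepsilon+\sqrt2(2C_1+1)b\le C\varepsilon .
\]
Therefore $\varepsilon\ge\min\{5/4,\,K/(4CT)\}$ with probability at least $1/2$.
\end{proof}

\subsection{The number of gradient evaluations}

The last part uses a standard property of Gaussian matrices under adaptive queries (compare \cite{BHSW}).

\begin{proof}[Proof of iii)]
Let $b$ be a fixed unit vector and $A$ a standard Gaussian $m\times m$ matrix. Consider
\[
H(x,y)=\tau\inner{Ax-\epsilon b}{y},
\]
whose saddle point is $(\epsilon A^{-1}b,0)$. Choose $\epsilon,L>0$, depending only on $m$, so that $\epsilon\|A^{-1}b\|\le1$ and $\|A\|\le L$ hold together with probability at least $0.8$.

Count the output as one more query, so that there are $k=QT+1\le m/2$ queries. We orthonormalize them, replacing any dependent vector by a new direction, which can only give the method more information. We may thus assume that it learns $Ax_i$ and $A^*y_i$ for adaptively chosen orthonormal families $(x_i)_{i\le k}$ and $(y_i)_{i\le k}$, and that $\hat x$ lies in the span of the $x_i$.

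Given the seed and the first $i-1$ answers, the projection of $Ax_i$ onto $\{y_1,\dots,y_{i-1}\}^\perp$ is a standard Gaussian vector of that subspace. Since $2i-1<m$, this subspace contains a unit vector orthogonal to $b,Ax_1,\dots,Ax_{i-1}$. Hence the distance $\nu_i$ from $Ax_i$ to the span of these vectors satisfies $\mathbb P(\nu_i\le t)\le t$ for all $t>0$. With probability at least $0.9$, every $\nu_i$ exceeds $1/(10k)$. Computing the volume spanned by $b,Ax_1,\dots,Ax_k$ in two ways, we get
\[
\prod_{i=1}^k\nu_i\le\|A\|^k\operatorname{dist}\big(b,\operatorname{span}\{Ax_1,\dots,Ax_k\}\big).
\]
So, with probability at least $0.7$, we have both $H\in\mathcal H(\ell,1)$ and $\|\nabla H(\hat z)\|\ge\tau\epsilon(10kL)^{-k}$. It suffices to take $\tau$ large and to fix $A$ by Fubini's theorem.
\end{proof}

\section{Relevant special cases}\label{s:special}

\subsection{The strongly monotone case}

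Restarting gives global linear convergence, again with no dependence on the coupling.

\begin{corollary}
Let Assumption \ref{A} hold, let $F+\partial\phi$ be $\mu$-strongly monotone, and set $\kappa=\max\{1,\ell/\mu\}$. With probability at least $1-3ke^{-p/2}$, a point within $2^{-k}R$ of $z^*$ is obtained in $k$ stages. Each stage consists of one batch of $18p$ evaluations of $F$ and $\mathcal O(\kappa\log(2p\kappa))$ iterations of \eqref{eq:alg}.
\end{corollary}

\begin{proof}
By strong monotonicity and \eqref{eq:rate}, $\|z_N-z^*\|\le\|r_N\|/\mu\le R/2$ as soon as $N\ge10\Lambda/\mu$. This holds for some $N=\mathcal O(\kappa\log(2p\kappa))$. We then start again from $z_N$, with $R/2$ in place of $R$ and a new preconditioner.
\end{proof}

In problem \eqref{eq:saddle}, suppose that the two variables have smoothness constants $\ell_x,\ell_y$ and strong convexity or concavity constants $\mu_x,\mu_y$. After rescaling each variable, the corollary applies with $\kappa=\max\{1,\ell_x/\mu_x,\ell_y/\mu_y\}$, distances being measured in the rescaled norm. Only the players' own condition numbers remain.

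\subsection{Implementation issues}

For a separately $\ell$-smooth saddle function, the lower right block of $\hat S$ can be set to zero. Indeed, \eqref{eq:average} expresses $J_2v$ as an average of difference quotients of the $\ell$-Lipschitz map $F_2(x_0,\cdot)$, so $\|J_2\|\le\ell$. The modified operator is then within $20\lambda(\rho)+\ell\le40\lambda(\rho)$ of $S$, which is all that the proof uses. It has exactly the form in \eqref{eq:GMP}, with $A=\hat J_1^*$, and it requires only values of $\nabla_xH$.

When $\phi=0$, eliminating the $\X$-component from the implicit step leaves a linear system with matrix
\[
\alpha I+\tfrac12(\hat J_2-\hat J_2^*)+\alpha^{-1}\hat J_1^*\hat J_1 .
\]
This $m\times m$ matrix is the same at every iteration and is factorized once. A residual of at most $\epsilon\le\ell R$ is therefore reached with
\[
\mathcal O\Big(p+\frac{\ell R}{\epsilon}\log\frac{2p\,\ell R}{\epsilon}\Big)
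\]
evaluations of $F$, even if $\X$ is infinite-dimensional.

When $\phi\ne0$, the implicit step is a strongly monotone inclusion governed by a subdifferential and a known antisymmetric operator, and the inner solvers discussed in \cite{GMP} apply. Their cost may depend on $\|\hat S\|$. Theorem \ref{T:upper} bounds the number of these steps and of evaluations of $F$, but not that inner cost.

\begin{thebibliography}{99}\small

\bibitem{AMPV} V.~Apidopoulos, C.~Molinari, J.~Peypouquet, and S.~Villa. Preconditioned primal-dual dynamics in convex optimization: non-ergodic convergence rates. arXiv:2506.00501, 2025.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In {\em COLT}, 2020.

\bibitem{COZ} Y.~Cai, A.~Oikonomou, and W.~Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In {\em ICML}, 2024.

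\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. {\em Math. Program.}, 184:71--120, 2020.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, vol.~I, pages 317--366. North-Holland, 2001.

\bibitem{GMP} H.~Guo, J.~J. Maul\'en, and J.~Peypouquet. Preconditioned primal-dual algorithms for saddle point problems: non-ergodic convergence rates. arXiv:2607.08633, 2026.

\bibitem{Kal} N.~J. Kalton. A remark on quasi-isometries. {\em Proc. Amer. Math. Soc.}, 131:1225--1231, 2003.

\bibitem{LK} S.~Lee and D.~Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In {\em NeurIPS}, 2021.

\bibitem{Mat} E.~Matou\v{s}kov\'a. Almost isometries of balls. {\em J. Funct. Anal.}, 190:507--525, 2002.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. {\em SIAM J. Optim.}, 22:914--935, 2012.

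\bibitem{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. {\em J. Complexity}, 10:451--463, 1994.

\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. {\em SIAM J. Optim.}, 15:229--251, 2004.

\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. {\em Math. Program.}, 185:1--35, 2021.

\bibitem{Pod} I.~Podlipnova, I.~Dorofeev, Y.~Dorn, N.~T. Nguyen, I.~Fomin, and A.~Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

\bibitem{Rei} H.~M. Reimann. Ordinary differential equations and quasiconformal mappings. {\em Invent. Math.}, 33:247--270, 1976.

\bibitem{SA} F.~Sch\"afer and A.~Anandkumar. Competitive gradient descent. In {\em NeurIPS}, 2019.

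\bibitem{VA} A.~Vyas and K.~Azizzadenesheli. Competitive gradient optimization. arXiv:2205.14232, 2022.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In {\em NeurIPS}, 2016.

\bibitem{YR} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. In {\em ICML}, 2021.

\bibitem{Zyg} A.~Zygmund. Smooth functions. {\em Duke Math. J.}, 12:47--76, 1945.

\end{thebibliography}

\end{document}
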